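# One Group or Logarithmically Many: The Limits of Congregation for Same-Value and Ordered Families

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adversary who knows how people are related can learn much more from an anonymized table than one who does not. Chen, LeFevre and Ramakrishnan showed that a one-way form of family knowledge can be checked in a single scan, because the relatives in a worst-case attack *congregate* in one group of the table. They asked which other forms of knowledge can be handled efficiently.

We answer this question for knowledge that compares each relative's sensitive value with the target's under a fixed preorder on a finite domain, in the random worlds model with one value per individual. This class contains their one-way families, as well as families whose members all have the same value. If the preorder has at most two classes, or the protected value is a least element, then one group suffices and checking safety takes polynomial time. In every other case, the relatives need Θ(log *N*) groups in the worst case over tables of *N* records. Exact checking is then possible in time $N^{O(\log N)}$ but, under the Exponential Time Hypothesis, not in time $N^{o(\log N)}$, although an approximation scheme exists. For an arbitrary relation on *d* values, *O*(*d* log *N*) groups suffice. Same-value families attain this bound when *d* ≥ 3 and *N* exceeds a fixed polynomial in *d*.

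## 1. INTRODUCTION

A common way to publish personal data is to divide the individuals into groups and release only the multiset of sensitive values in each group. The data owner then wants to bound an adversary's confidence that a target individual *t* has a particular value σ. Since the owner cannot tell what the adversary knows, the bound should hold for all knowledge of a given type and amount [1, 6].

Chen, LeFevre and Ramakrishnan [1] included *same-value families* among these types. They motivate the notion by people who tend to share a disease, and formalize it by a one-way implication: if a relative has σ, then so does *t*. Their central theorem says that, in some worst case, all the relatives belong to one group. This *congregation* property is the source of their fast algorithms.

The two-way reading, in which the relatives have the target's value whatever it is, behaves very differently. Consider Figure 1.

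| Group | Hepatitis | Measles | Mumps |
|---|---|---|---|
| 1 (Ines and nine others) | 1 | 9 | 0 |
| 2 (Omar and nine others) | 1 | 0 | 9 |

**Figure 1. A release with two groups**

- With no knowledge, the adversary's confidence that Ines has Hepatitis is 1/10.
- With one one-way relative, however chosen, it is at most 1/9.
- If the adversary knows that Ines and Omar have the same disease, it is 1.

Each group rules out a different alternative to Hepatitis, so the adversary gains by spreading the family out. It is not clear in advance how far the spreading can go, or whether the worst case can still be found efficiently.

### 1.1 Contributions & Organization

In Section 2, we define family knowledge for an arbitrary relation between a relative's value and the target's. Throughout, each individual has one sensitive value. We review related work in Section 3 and state three results in Section 4:

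1. **Congregation survives in logarithmic form.** For every relation on *d* values, some worst case occupies *O*(*d* log *n*) groups, where *n* is the largest group size. The bound depends on neither the number of relatives nor the number of groups.
2. **Preorders obey a dichotomy.** For each fixed preorder and protected value, either the relatives always congregate in one group, or Θ(log *N*) groups are sometimes needed. In the latter case, exact checking has complexity $N^{\Theta(\log N)}$ under the Exponential Time Hypothesis (ETH).
3. **Same-value families are extremal.** For *d* ≥ 3 and large *N* ≥ *d*¹⁴, they can require Ω(*d* log *N*) groups. Even with three values, a search restricted to a constant number of groups can report a confidence near 0 when the true worst case is near 1.

We prove the upper bounds in Section 5 and the lower bounds in Section 6. Supporting proofs are in the appendix.

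## 2. THEORETICAL FRAMEWORK

### 2.1 Formalism

**Release candidate:** A release $\mathbf D^*$ partitions *N* individuals into groups and lists the sensitive values in each group. The values come from a domain of size *d*. We write $n_g(s)$ for the number of occurrences of *s* in group *g*, and $n_g(A)=\sum_{s\in A}n_g(s)$. We assume that the protected value σ occurs in the release.

**Random worlds:** As in [1, 6], the values of each group are assigned to its members by a uniformly random permutation, independently across groups. We write *u*[*S*] for the value of individual *u*.

**Definition: Family knowledge.** *Let R be a binary relation on the domain, and let $A_s=\{y: y\,R\,s\}$. A grounding for thresholds (ℓ, k, m) selects a target t and asserts:*

- *for at most ℓ values other than σ, that t does not have them;*
- *the values of at most k other individuals, called known individuals;*
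- *for at most m further individuals v, called relatives, that $v[S]\in A_{t[S]}$.*

*The breach probability BP is the maximum of* $\Pr(t[S]=\sigma\mid K,\mathbf D^*)$ *over groundings K of positive probability. A grounding that attains it is a worst case.*

**Exact checking:** Given $\mathbf D^*$, thresholds (ℓ, *k*, *m*) and a rational *c*, the task is to decide whether *BP* < *c*.

**Preorders:** A preorder ≼ is a reflexive, transitive relation. Two values are in the same *class* if each is ≼ the other. The value σ is *least* if σ ≼ *s* for all *s*. There are three basic examples.

- **One-way families:** The values other than σ form one class, which lies below σ. This gives the single-valued criterion of [1].
- **Same-value families:** The preorder is equality. From now on, we reserve this name for the two-way reading.
- **Ordered families:** The preorder is a chain or a hierarchy. For example, no relative is in a higher income bracket than the target.

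### 2.2 The Negated Ratio

Following [1], we write a positive confidence as 1/(1 + *NR*) and call *NR* the *negated ratio*. A worst case minimizes it.

Fix the target, the excluded values and the known individuals. Delete the known individuals and their values from the release. Let $g_t$ be the target's group. We may assume that it still contains σ. A *rival* is a value *s* ≠ σ that occurs in $g_t$ and is not excluded. For *s* a rival or σ, put

$$w_s=\frac{n_{g_t}(s)}{n_{g_t}(\sigma)},\qquad p_{gs}=n_g(A_s)-[\,g=g_t\text{ and }s\in A_s\,].$$

The bracket is 1 if its condition holds and 0 otherwise. Let $x_g$ be the number of relatives in group *g*, and let $|x|=\sum_g x_g$. We call *x* *feasible* if $|x|\le m$ and $0\le x_g\le p_{g\sigma}$ for all *g*. We write $(p)_j=p(p-1)\cdots(p-j+1)$.

**Proposition 1.** *The choices of relatives that give positive confidence are those with feasible x. For these,*

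$$NR(x)=\sum_{\text{rivals }s}w_s\prod_g\frac{(p_{gs})_{x_g}}{(p_{g\sigma})_{x_g}}.\tag{1}$$

The proofs of all propositions are in Appendix A1. We will use two consequences of (1).

**Symmetric form:** Suppose that ℓ = *k* = 0, that all groups contain the same set of values, that $\sigma\in A_\sigma$, and that $A_s=\{s\}$ among these values for every rival *s*. Let $z_g$ count the family members in *g*, including the target. Absorbing $w_s$ into the product gives

$$NR=\frac{n_{g_t}(A_\sigma)}{n_{g_t}(\sigma)}\ \sum_{\text{rivals }s}\ \prod_g\frac{(n_g(s))_{z_g}}{(n_g(A_\sigma))_{z_g}}.\tag{2}$$

**Large counts:** Suppose that the family has *O*(*M*) members, every count involved is Ω(*Z*), and $M^2/Z$ is sufficiently small. Replacing the falling factorials in (1) or (2) by the corresponding powers of $n_g(A_s)$ and $n_g(A_\sigma)$ then changes each term by a factor $1+O(M^2/Z)$.

## 3. RELATED WORK

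Martin et al. [6] initiated the study of worst-case background knowledge. They showed that evaluating a *given* conjunction of implications is #P-complete, while maximizing over all conjunctions of a given length takes polynomial time. Chen et al. [1], with journal version [2], introduced the three thresholds and proved congregation. They also proved that consistency of a given collection of two-way families is NP-complete [1, Theorem 6].

These hardness results do not apply to our problem, in which every grounding is easy to evaluate by (1). The difficulty lies in finding the worst one. To our knowledge, neither the complexity of this task nor the number of groups it requires was known for two-way families.

Our upper bound uses the pigeonhole exchange of Eisenbrand and Shmonin [4], who bounded the support of solutions to integer linear systems. Their argument exchanges two sets of columns with equal sums. In (1), the effect of a group changes each time it is used, and the pigeonhole principle yields only approximate equality. The new steps are a randomized exchange that removes the first obstacle exactly, and a second-order gain that overcomes the second.

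The lower bounds use three familiar devices: binary expansions to force large support, as in lower bounds for integer cones [4]; primes to encode choices, as in SUBSET PRODUCT [5]; and the grouping of a bounded-degree coloring instance into blocks [3]. Other natural problems of quasi-polynomial complexity, such as computing the VC dimension, are studied in [7].

## 4. A DICHOTOMY FOR FAMILY KNOWLEDGE

We first state the general form of congregation.

**Theorem 1.** *Let R be any relation on d values, and let every group of* $\mathbf D^*$ *have at most n individuals, where n ≥ 2. For all (ℓ, k, m), some worst case has all its individuals in at most $70\,d\log_2 n$ groups.*

For preorders, there is nothing between one group and this logarithmic bound.

**Theorem 2.** *Fix a preorder on a finite domain and a value σ.*

*(a) Suppose that the preorder has at most two classes or that σ is least. Then some worst case always has its relatives in at most one group, and exact checking takes polynomial time.*

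*(b) Otherwise, for every large N, there are a release of at most N records and a threshold (0, 0, m) for which the relatives of every worst case occupy Ω(log N) groups. Exact checking takes time $N^{O(\log N)}$. Under ETH, it cannot be done in time $N^{o(\log N)}$, even with ℓ = k = 0.*

Thus, under ETH, the problems in (b) are neither in P nor NP-hard. The one-way criterion of [1] falls under (a) because it distinguishes only two classes of values.

For equality, we can say more.

**Theorem 3.** *Consider same-value families with ℓ = k = 0.*

*(a) With three values, exact checking has no $N^{o(\log N)}$-time algorithm under ETH, even for c = 1/3.*

*(b) For every d ≥ 3 and every sufficiently large $N\ge d^{14}$, there are a release of at most N records and a threshold m for which every worst case occupies Ω(d log N) groups. The constants are absolute.*

*(c) For every ε > 0, integer k′ ≥ 0 and power of two M ≥ 2, there is a release with three values in which:*

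- *some family of M people, including the target, gives confidence at least 1 − ε;*
- *every family of at most M people that occupies fewer than M groups gives confidence at most ε;*
- *the one-way breach probability at (0, k′, M − 1) is at most ε.*

The release in (c) has size doubly exponential in *M*. The logarithmic lower bounds concern exact worst cases, and the time lower bounds concern exact checking. The latter restriction is necessary.

**Proposition 2.** *For fixed d, any relation R and 0 < ε ≤ 1, a grounding whose negated ratio is at most 1 + ε times the minimum can be found in time polynomial in N and 1/ε.*

## 5. CONGREGATION & ALGORITHMS

Take a worst case, and keep its target, excluded values and known individuals. Among the feasible vectors that minimize (1), let *x* have the smallest |*x*|. We bound the number of *occupied* groups, meaning those with $x_g>0$.

### 5.1 A Randomized Exchange

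Call a rival *dead* if its term in (1) is zero, and *live* otherwise. For each dead rival *s*, choose a group with $x_g>p_{gs}$ and call it an *anchor*. The remaining occupied groups are *free*. Changes to free groups leave dead rivals dead. If no rival is live, minimality of |*x*| implies that there are no free groups. We therefore assume that some rival is live.

For live *s*, let $\lambda_s$ be its term divided by *NR*(*x*), so that $\sum_s\lambda_s=1$. For free *g*, define

$$\bar p_{gs}=p_{gs}-x_g+1,\qquad r_{gs}=\frac{\bar p_{g\sigma}}{\bar p_{gs}},\qquad q_{gs}=r_{gs}-1.$$

Both $\bar p_{g\sigma}$ and $\bar p_{gs}$ are integers in [1, *n*]. Hence

$$1/n\le r_{gs}\le n,\qquad\text{and either }q_{gs}=0\text{ or }1/n\le|q_{gs}|\le n.\tag{3}$$

Removing a relative from *g* multiplies term *s* by $r_{gs}$. By the choice of *x*,

$$\sum_s\lambda_s r_{gs}>1.\tag{4}$$

In particular, the vector $q_g$ is nonzero and $\bar p_{g\sigma}\ge2$. So *g* has room for one more relative.

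Adding a relative does not multiply term *s* by $1/r_{gs}$, because values are drawn without replacement. However, adding one *with a suitable probability* does so in expectation, for all *s* at once. There is also room to perturb this probability in both directions.

**Lemma 1.** *Let U and W be disjoint sets of free groups with |U| = |W|, and let $|\xi_g|\le1/n$ for g ∈ U. Then*

$$\sum_s\lambda_s\prod_{g\in W}r_{gs}\prod_{g\in U}\frac{1+\xi_g q_{gs}}{r_{gs}}\ \ge\ 1.$$

**Proof:** Remove one relative from each group of *W*. Independently for each *g* ∈ *U*, add one relative to *g* with probability

$$\pi_g=(1-\xi_g)\,(1-1/\bar p_{g\sigma}).$$

This is a probability, since $0\le\pi_g\le(1+1/n)(1-1/n)$. The expected factor that *g* contributes to term *s* is

$$1-\pi_g+\pi_g\,\frac{\bar p_{gs}-1}{\bar p_{g\sigma}-1}
=1+(1-\xi_g)\Big(\frac1{r_{gs}}-1\Big)
=\frac{1+\xi_g q_{gs}}{r_{gs}}.$$

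Every outcome is feasible, so the expected negated ratio is at least *NR*(*x*). Dividing by *NR*(*x*) gives the claim. ❑

### 5.2 Proof of Theorem 1

Let *d*′ be the number of live rivals. They all occur with σ in the target's group, so *d*′ + 1 ≤ min{*d*, *n*}. Give $\mathbb R^{d'}$ the inner product $\langle u,v\rangle=\sum_s\lambda_su_sv_s$.

**Pairing the groups:** Among any *d*′ + 1 free groups, there are two, *g* and *f*, with

$$|\langle q_g,q_f\rangle|\ge\|q_g\|\,\|q_f\|/n.\tag{5}$$

Otherwise, the Gram matrix of the normalized vectors would be strictly diagonally dominant, giving *d*′ + 1 independent vectors in $\mathbb R^{d'}$. We can therefore form disjoint pairs satisfying (5) until at most *d*′ free groups remain. Let *P* be the number of pairs.

Define the *weight* ω of a pair {*g*, *f*} as the largest $\lambda_s$ for which $q_{gs}$ or $q_{fs}$ is nonzero. We claim that

$$|\langle q_g,q_f\rangle|\ge\omega\,n^{-6}.\tag{6}$$

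By (3), we may name the groups so that $\|q_g\|^2\ge\omega/n^2$. Also by (3),

$$|\langle q_g,q_f\rangle|\le n\sum_s\lambda_s|q_{fs}|\le n^2\|q_f\|^2.$$

With (5), this gives $\|q_f\|\ge\|q_g\|/n^3$. Substituting back into (5) proves (6).

**Classifying sets of pairs:** Assume *P* ≥ 1. For a set *J* of pairs, form the vector whose coordinate *s* is the sum of $\ln r_{gs}$ over the groups in those pairs. It lies in $[-2P\ln n,\,2P\ln n]^{d'}$. Cut this cube into cells of side $n^{-12}$, and classify *J* by its cell and by |*J*|. There are at most $(5Pn^{13})^{d'+1}$ classes.

Suppose that two different sets of pairs are in the same class. Discard their common pairs, and let *U* and *W* be the groups that remain in the two sets. Then *U* and *W* are disjoint, nonempty and of equal size. The numbers

$$\Theta_s=\prod_{g\in W}r_{gs}\Big/\prod_{g\in U}r_{gs}$$

satisfy $|\Theta_s-1|\le2n^{-12}$.

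Let {*g*, *f*} be a remaining pair of largest weight ω. By symmetry, assume that it lies in *U*. If $\lambda_s>\omega$, every remaining group has $q$-coordinate 0 at *s*, so $\Theta_s=1$.

Let η be the sign of $\langle q_g,q_f\rangle$. Apply Lemma 1 twice, with $(\xi_g,\xi_f)=\pm(1,-\eta)/n$ and all other ξ's zero. Averaging the two inequalities gives

$$1\le\sum_s\lambda_s\Theta_s\Big(1-\frac{\eta\,q_{gs}q_{fs}}{n^2}\Big).$$

The factor in parentheses lies in [0, 2]. By (6), the right side is at most

$$1-\frac{|\langle q_g,q_f\rangle|}{n^2}+2\sum_s\lambda_s|\Theta_s-1|
\ \le\ 1-\omega n^{-8}+4\omega n^{-11}\ <\ 1.$$

This is a contradiction, so different sets of pairs are in different classes.

**Counting:** We have shown that $2^P\le(5Pn^{13})^{d'+1}$. Put ζ = *P*/(*d*′ + 1). Using *d*′ + 1 ≤ *n* and $5\zeta\le8\cdot2^{\zeta/2}$, we get

$$2^\zeta\le5\zeta n^{14}\le2^{\zeta/2}n^{17}.$$

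Thus $P\le34\,d\log_2n$. The unpaired free groups, the anchors and the target's group number at most *d* in total. Altogether, at most $2P+d\le70\,d\log_2n$ groups contain the target or a relative. Known individuals outside these groups do not affect (1) and can be dropped. ❑

### 5.3 Proof of the Upper Bounds in Theorem 2

**Least value:** If σ is least, transitivity gives $A_\sigma\subseteq A_s$. With reflexivity, this gives $p_{g\sigma}\le p_{gs}$ for all *g* and all rivals *s*. So *x* = 0 minimizes (1).

**Two classes:** Rivals in the class of σ have $p_{gs}=p_{g\sigma}$, so their terms are constant. All other rivals share one value of $p_{gs}$ in each group. If these other rivals are absent or dead, at most one anchor is needed, and (4) rules out free groups.

If they are live, every occupied group is free, and by (4) they share a value $r_g>1$ there. Suppose that two groups are occupied, with $r_g\ge r_f$. Apply Lemma 1 with *U* = {*g*}, *W* = {*f*} and $\xi_g=-1/n$. The factor is 1 for rivals in the class of σ and less than 1 for the others, a contradiction.

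**Algorithm:** Suppose that some worst case lies in at most *Q* groups. Enumerate these groups, the target's group and the excluded values. For each chosen group, also enumerate its number of relatives and its number of known individuals with each value. Evaluate (1) exactly for each choice. For fixed *d*, this takes time $N^{O(Q)}$. We may take *Q* = 2 in case (a), and *Q* = *O*(log *N*) in case (b). ❑

## 6. LOWER-BOUND CONSTRUCTIONS & PROOFS

The constructions make the adversary balance two rivals against each other. Perfect balance will require one family member from each of many groups.

### 6.1 Ladders

Let *M* ≥ 2 be a power of two, and put

$$y_j=M2^{j-1}-(2^M-1),\qquad j=1,\dots,M.$$

Note that $|y_j|<M2^M$.

**Proposition 3.** *Let z be a nonnegative integer vector with 1 ≤ |z| ≤ M. Then $\sum_jz_jy_j=0$ iff z = (1, …, 1).*

**Definition: Ladder.** *Let $\delta=4^{-M}$. A ladder of length M consists of sets $L_1,\dots,L_M$ of positive fractions such that*

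$$|\ln\theta-\delta y_j|\le\delta/(4M)\quad\text{for all }\theta\in L_j.$$

*Its height is the largest numerator or denominator. A transversal takes one entry from each set. The ladder is solvable if some transversal has product 1.*

Choose between 1 and *M* entries, allowing repetition, and let Θ be their product. Then Θ = 1 + *o*(1) as *M* → ∞. If the entries do not form a transversal, Proposition 3 gives $|\ln\Theta|\ge3\delta/4$, and so

$$\Theta+1/\Theta\ \ge\ 2+\delta^2/2.\tag{7}$$

For large *M*, solvable ladders of height $2^{O(M)}$ exist. Take $L_j=\{f_j/f_{j-1}\}$, where $f_j=\lceil8^Me^{\delta(y_1+\dots+y_j)}\rceil$, and note that $f_0=f_M$.

**Lemma 2.** *Given a graph of maximum degree four with ν vertices, one can construct in time $2^{O(\sqrt\nu)}$ a ladder of length $M=\Theta(\sqrt\nu)$ and height $2^{O(M)}$ that is solvable iff the graph is 3-colorable.*

The proof is in Appendix A2. We combine it with a standard fact: under ETH, there is a constant *q* > 0 such that 3-coloring of ν-vertex graphs of maximum degree four cannot be solved in time $2^{q\nu}\nu^{O(1)}$ [3, Lemma 1].

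### 6.2 Proof of the Lower Bounds in Theorem 2

**Lemma 3.** *Fix a preorder and σ as in Theorem 2(b). From a ladder of large length M and height $2^{O(M)}$, one can construct in time $2^{O(M)}$ a release and a rational τ such that, at threshold (0, 0, M):*

- *some grounding has NR ≤ τ iff the ladder is solvable;*
- *every grounding with NR ≤ τ has M relatives in M different groups.*

**Proof:** We use only three values.

**Choice of values:** Since σ is not least, there is a value *a* with σ ⋠ *a*. Choose *b* outside the classes of σ and *a*. If *b* ≼ *a*, then σ ⋠ *b*, and we swap the two names. Restrict all sets $A_s$ to {σ, *a*, *b*}. Now $A_a=\{a\}$, and we may assume one of two cases:

- **Case I:** $A_b$ contains *a* or σ.
- **Case II:** $A_b=\{b\}$, and either $A_\sigma=\{\sigma\}$ or $b\in A_\sigma$.

Indeed, when $A_b=\{b\}$, we can swap *a* and *b* if needed to reach Case II.

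**Construction:** Give σ, *a*, *b* the weights 100, 1, 100. Let *C* and *E* be the total weights of $A_\sigma$ and $A_b$. Both lie in [100, 201]. Put $Z=32^M$.

For each ladder entry θ = *f*/*f*′, create an *entry group* *g* with

$$n_g(A_\sigma)=ZCff',\qquad n_g(A_a)=Zf^2,\qquad n_g(A_b)=ZEf'^2.$$

The three values lie in different classes, so this linear system is triangular with unit diagonal in a suitable order. It therefore has an integer solution. Since θ = 1 + *o*(1), the counts of σ, *a*, *b* are $Zff'\,((100,1,100)+o(1))$, and are positive.

Add a group $g_0$ whose counts of σ, *a*, *b* are $Z\,(10E^M,\,E^M,\,1)$. Set $\tau=C^{-M}/5$. The release has $2^{O(M)}$ records.

All counts are Ω(*Z*), so the large-count approximation has relative error $o(\delta^2)$. In that approximation, a relative in the entry group of θ multiplies term *a* by θ/*C* and term *b* by *E*/(*C*θ). A relative in $g_0$ multiplies term *a* by at least 1/12.

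**Target in $g_0$:** Here $w_a=1/10$ and $w_b=E^{-M}/10$. If only *j* < *M* relatives are in entry groups, term *a* alone is at least

$$(1-o(1))\,\tfrac1{10}\,C^{-j}\,12^{-(M-j)}\ \ge\ (1-o(1))\,\tfrac{C}{12}\cdot\tfrac\tau2\ >\ \tau.$$

If all *M* relatives are in entry groups, let Θ be the product of their entries. Then

$$NR=(1+o(\delta^2))\,\tfrac\tau2\,(\Theta+1/\Theta).$$

By (7), this exceeds τ unless the entries form a transversal. For a transversal, no group is used twice, so $NR=\frac\tau2(\Theta+1/\Theta)$ exactly. This is at most τ iff Θ = 1.

**Target in an entry group:** Here $w_b=1+o(1)$. A relative in an entry group multiplies term *b* by at least 1/12. In Case I, so does a relative in $g_0$. Thus, in Case I, or if no relative is in $g_0$,

$$NR\ge(1-o(1))\,12^{-M}>\tau.$$

It remains to consider Case II with a relative in $g_0$. Exchange the roles of this relative and the target. Formula (2) applies, and only its leading factor changes. If $A_\sigma=\{\sigma\}$, that factor is 1 in every group. If $b\in A_\sigma$, it is at least 2 − *o*(1) in an entry group and at most 1.2 in $g_0$.

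So the exchange does not increase *NR*. If the original grounding has *NR* ≤ τ, the analysis for a target in $g_0$ shows that its family consists of one person in $g_0$ and a transversal with product 1. ❑

Apply Lemma 3 to the solvable ladder of Section 6.1, with *M* the largest power of two for which the release has at most *N* records. This gives the Ω(log *N*) bound.

Next, apply it to the ladder of Lemma 2, and let *c* = 1/(1 + τ). The release has $N\le2^{O(\sqrt\nu)}$ records, and *BP* ≥ *c* iff the graph is 3-colorable. An $N^{o(\log N)}$-time checker would decide 3-colorability in time $2^{o(\nu)}$, contradicting ETH. This completes the proof of Theorem 2. ❑

### 6.3 Proof of Theorem 3

For equality, the leading factor in (2) is 1. The negated ratio depends only on the counts $z_g$ of family members, and not on which member is the target.

**Part (a):** For each entry *f*/*f*′ of the ladder in Lemma 2, create a group with counts $32^M(ff',f^2,f'^2)$ of σ, *a*, *b*. Let *m* = *M* − 1. A family that forms a transversal has *NR* = Θ + 1/Θ exactly. By (7), every other family has

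$$NR\ge(1-o(\delta^2))(2+\delta^2/2)>2.$$

So *BP* ≥ 1/3 iff the ladder is solvable, and the time bound follows as above.

**A construction for (b) and (c):** Let *D* = ⌊(*d* − 1)/2⌋ and $\Gamma=DM^22^M$. Let $e_1,\dots,e_D$ be the unit vectors of $\mathbb Z^D$, with indices read cyclically. We create *DM* groups *g* = (*i*, *j*), for *i* ≤ *D* and *j* ≤ *M*, and assign to each the vector

$$Y_g=y_je_i+\Gamma(e_i-e_{i+1}).$$

Let *m* = *DM* − 1, so that 1 ≤ |*z*| ≤ *DM*. Put $Y(z)=\sum_gz_gY_g$. We claim that *Y*(*z*) = 0 iff *z* is the all-ones vector **1**.

With $b_i=\sum_jz_{(i,j)}$, coordinate *i* of *Y*(*z*) is

$$\sum_jz_{(i,j)}y_j+\Gamma(b_i-b_{i-1}).$$

The first sum has absolute value less than Γ. So *Y*(*z*) = 0 iff all $b_i$ are equal and all the first sums vanish. The common value of the $b_i$ then lies between 1 and *M*, and Proposition 3 proves the claim.

Use the values σ and $s_i^+,s_i^-$ for *i* ≤ *D*. For parameters β ≥ 1 and γ > 0, give group *g* the counts

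$$n_g(\sigma)=\lceil Z\beta\rceil,\qquad n_g(s_i^\pm)=\lceil Z\exp(\pm\gamma\,(Y_g)_i)\rceil.$$

If $Z_0$ is the smallest count, (2) gives

$$NR=\Big(1+O\big((DM)^2/Z_0\big)\Big)\ \beta^{-|z|}\sum_{i=1}^D2\cosh\big(\gamma\,Y(z)_i\big).\tag{8}$$

**Part (b):** Take β = 1 and γ = 1/(2Γ), so that all counts are Θ(*Z*). The sum in (8) is 2*D* for *z* = **1**, and at least $2D+\gamma^2$ otherwise. Let *Z* be a sufficiently large constant times $D(DM)^2\Gamma^2$. Then *z* = **1** is the unique minimizer, and it occupies *DM* groups.

The release has $O(D^7M^74^M)=O(d^78^M)$ records. Since $d^7\le\sqrt N$, we can take *M* = Ω(log *N*).

**Part (c):** Take *D* = 1, $\beta=e^{L/M}$ and γ = 2*L*, and let *Z* → ∞. By (8), the negated ratio tends to $2e^{-L}$ for *z* = **1**. For every other *z*, its limit is at least $e^L$. Taking *L* large, and then *Z* large, proves the first two assertions.

Families of size one show that the frequency of σ in each group has limit at most $e^{-L}$. For large *Z*, it remains below $2e^{-L}$ after any *k*′ records are deleted. Given the known values, the one-way negated ratio is the probability that no family member has σ, divided by the probability that the target has σ. By the union bound, it is at least

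$$\frac{1-2Me^{-L}}{2e^{-L}},$$

which exceeds 1/ε for large *L*. ❑

## 7. CONCLUSIONS & FUTURE WORK

We determined how far the congregation property of [1] extends among preorders on a single-valued attribute. One group always suffices exactly when there are at most two classes or the protected value is least. In every other case, the tight bound is logarithmic, and under ETH the resulting quasi-polynomial algorithm is optimal up to the constant in its exponent.

Two questions remain open:

- **General relations:** Theorem 1 holds for every relation, but our classification uses reflexivity and transitivity. We do not know whether some other relation has intermediate behavior.
- **Large gaps:** Theorem 3(c) shows that no constant number of groups gives even a rough estimate of the breach probability. We do not know the optimal number of groups for a prescribed error.

## A. APPENDIX

### A1. Proofs of the Propositions

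**Proof of Proposition 1:** After conditioning on the known individuals, the remaining values are still uniformly permuted within each group. Let $n_g$ be the remaining size of group *g*. For *s* a rival or σ, the probability that *t* has *s* and all relatives have values in $A_s$ is

$$\frac{n_{g_t}(s)}{n_{g_t}}\ \prod_g\frac{(p_{gs})_{x_g}}{(n_g-[g=g_t])_{x_g}}.$$

For *s* = σ, this is positive iff $x_g\le p_{g\sigma}$ for all *g*. Every such *x* can be realized, because $p_{g\sigma}\le n_g-[g=g_t]$. Summing over the rivals and dividing by the expression for σ gives (1). ❑

**Proof of Proposition 2:** Enumerate the target's group and the excluded values. A *local choice* in a group specifies its number of relatives and its number of known individuals with each value. There are at most $(N+1)^{d+1}$ local choices. We keep those compatible with the target having σ.

Each local choice contributes one factor to each term of (1). In the target's group, we include $w_s$ in this factor, and take the factor to be zero if *s* is absent. Every factor is either zero or has a logarithm of absolute value at most (*N* + 1) ln *N*. Approximate each logarithm, with error at most ε/(4*N*), by a multiple of ε/(4*N*). Represent a zero factor by −∞.

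Process the groups by dynamic programming. A state records the numbers of relatives and known individuals used so far, and the sum of rounded logarithms for each term. For fixed *d*, the number of states is polynomial in *N* and 1/ε. The final state of a grounding determines its negated ratio within a factor $e^{\varepsilon/4}$. The best reachable state is therefore within a factor $e^{\varepsilon/2}<1+\varepsilon$ of optimal. ❑

**Proof of Proposition 3:** The equation $\sum_jz_jy_j=0$ says that

$$M\sum_jz_j2^{j-1}=|z|\,(2^M-1).$$

It holds for the all-ones vector. Conversely, *M* is a power of two and $2^M-1$ is odd, so the equation forces *M* to divide |*z*|. Thus |*z*| = *M* and $\sum_jz_j2^{j-1}=2^M-1$. If some $z_j\ge2$, repeatedly merging equal powers of two would give a binary expansion of $2^M-1$ with fewer than *M* ones. Hence every $z_j$ is 1. ❑

### A2. Proof of Lemma 2

We may assume that ν is large. Let *h* be the least power of two with $h^4\ge\nu$, and put $M=4h^2$.

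**Blocks:** Divide the vertices into *h* *districts* of at most $h^3$ vertices each. Divide each district into *h* *vertex blocks* of at most $h^2$ vertices each. Classify the edges by the unordered pair of districts that contain their endpoints. Split each class into as few *edge blocks* of at most $h^2$ edges as possible.

There are at most $2h^4$ edges, and hence at most $3h^2$ edge blocks. Add empty blocks to make exactly *M* blocks, and number them 1, …, *M*.

A *link* *e* joins a vertex block and an edge block that share a vertex. Let $V_e$ be the set of shared vertices. A district meets at most $4h^3$ edges, in at most *h* classes, and so meets at most 5*h* edge blocks. An edge block meets at most 2*h* vertex blocks. Each vertex lies in one vertex block and at most four edge blocks. It follows that:

- each block has at most 5*h* links, and there are at most $5h^3$ links in all;
- $|V_e|\le h^2$, and the sizes $|V_e|$ over the links of one block sum to at most $4h^2$.

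A *state* of a vertex block is any assignment of three colors to its vertices. A state of an edge block is a 3-coloring of its endpoints that is proper on its edges. An empty block has one state. The graph is 3-colorable iff the blocks have states that agree on every link.

**Primes:** We assign a distinct *link prime* $P(e,\chi)$ to each link *e* and each coloring χ of $V_e$. Let $X_e=h^84^{|V_e|}$. By Chebyshev's estimate, $(X_e,2X_e]$ contains $\Omega(X_e/\log X_e)$ primes. Cut this interval into $h^3$ equal parts. For large *h*, some part contains at least $5h^33^{|V_e|}$ primes.

Process the links in increasing order of $|V_e|$. When *e* is reached, this part still has $3^{|V_e|}$ unused primes, which we assign to *e*. Any two primes of one link have logarithms within $h^{-3}$ of each other.

Fix a reference coloring $\chi_e^0$ for each link. The *code* of a state χ of a vertex block is

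$$\varphi=\prod_{e}\frac{P(e,\chi|_{V_e})}{P(e,\chi_e^0)},$$

where *e* ranges over the links of the block. For an edge block, the code is the reciprocal of this expression. Codes have three properties.

1. Their numerators and denominators are at most $(2h^8)^{5h}4^{4h^2}=2^{O(M)}$.
2. A product of codes from distinct blocks has a logarithm of absolute value at most $2\cdot5h^3\cdot h^{-3}=10$.
3. By unique factorization, a product of one code from every block is 1 iff the states agree on every link.

**Correcting factors:** The codes are not yet close enough to $e^{\delta y_j}$ to form a ladder. We adjust them by factors that cannot cancel link primes.

Call a positive integer *clean* if no link prime divides it. For large *h*, there are at most $5h^33^{h^2}\le2^M$ link primes, and their reciprocals sum to at most $5h^{-5}\le1/2$. Among any $4\cdot2^M$ consecutive positive integers, at most $2\cdot2^M+2^M$ are divisible by a link prime. So at least one is clean.

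Consider all fractions $\theta=\varphi u/u'$, where φ is a code of block *j* and *u*, *u*′ are clean integers at most $2^{20}16^M$. Using logarithms computed to *O*(*M*) bits, choose a set $L_j$ of these fractions that includes all those with $|\ln\theta-\delta y_j|\le\delta/(8M)$ and none with error above δ/(4*M*). The sets $L_j$ form a ladder of height $2^{O(M)}$. The whole construction takes time $2^{O(M)}$.

**Soundness:** Suppose that a transversal has product 1. Its codes involve only link primes, and its clean factors involve none. So the codes alone have product 1. By property 3, the graph is 3-colorable.

**Completeness:** Take the codes $\varphi_1,\dots,\varphi_M$ of a proper coloring. For *j* = 0, …, *M*, put

$$T_j=16^M\,\frac{e^{\delta(y_1+\dots+y_j)}}{\varphi_1\cdots\varphi_j}.$$

Then $T_0=T_M$. By property 2, each $T_j$ is within a factor $e^{11}$ of $16^M$. Choose a clean integer $u_j$ within $4\cdot2^M$ of $T_j$, with $u_0=u_M$. Then

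$$|\ln(u_j/T_j)|=O(8^{-M})\le\delta/(16M).$$

Since $\varphi_jT_j/T_{j-1}=e^{\delta y_j}$, the fraction $\theta_j=\varphi_ju_j/u_{j-1}$ belongs to $L_j$. The clean factors telescope, and the product of the $\theta_j$ is 1. ❑
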